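# Sharp Transformer Derivative Estimates and Optimal Pathwise Learning Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limmer, Kratsios, Yang, Saqur and Horvath proved that transformers trained on one trajectory of a Wasserstein-contracting Markov process generalize at the rate $\mathcal O(\operatorname{polylog}(N)/\sqrt N)$. Their constant is a higher-order derivative of the network. They give no lower bound for the derivatives or for the generalization gap.

We determine both quantities. We compute the worst-case derivative of order $s$ of a depth-$L$ transformer up to a factor $e^{\mathcal O(Ls)}$ that is independent of the weight bounds, widths and context length. We then prove an explicit generalization bound that has no logarithm in $N$ and is polynomial in the depth. For all sufficiently large widths $W$ and depths $L$, and every contraction rate $\kappa$, the worst-case gap at confidence $1-\delta$ has order
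$$\min\left\{1,\sqrt{\Big(1+\frac{L\log W}{\log(1/\kappa)}\Big)\frac{W^2L^2\log W+\log(1/\delta)}{N}}\right\}.$$
Thus dependence in the data costs an extra factor of the depth. We also show that no learning algorithm avoids this factor.

## 1 Introduction

Transformers [21] are trained on sequences, so their training examples are rarely independent. Limmer et al. [14] gave a guarantee with explicit constants for this situation, covering softmax attention, several heads and layer normalization. The learner observes $(X_n,f^\star(X_n))_{n\le N}$ along one path of a Markov process. Given a class $\mathcal{TC}$ and a time $N\le t\le\infty$, one wants to control $\operatorname{Gap}_t=\sup_{\mathcal T\in\mathcal{TC}}|\mathcal R_t(\mathcal T)-\mathcal R^{(N)}(\mathcal T)|$, where
$$\mathcal R_t(\mathcal T)=\mathbb E\,\ell(\mathcal T(X_t),f^\star(X_t)),\qquad \mathcal R^{(N)}(\mathcal T)=\frac1N\sum_{n=1}^N\ell(\mathcal T(X_n),f^\star(X_n)).$$
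Here $X_\infty$ has the stationary law.

The main theorem of [14] bounds the gap by a multiple of $C_s\operatorname{polylog}(N)/\sqrt N$ once $s$ exceeds half the input dimension. It also estimates $C_s=\sup_{\mathcal T}\|\ell(\mathcal T,f^\star)\|_{C^s}$. Three issues remain.

- (i) **Growth of derivatives:** Already for one block, the closed-form estimate of $\log C_s$ grows at least like $s^5\log s$.
- (ii) **Size of the gap:** The bound carries logarithms in $N$, an unspecified burn-in time, and the factor $C_s$.
- (iii) **Optimality:** There is no lower bound in terms of the architecture.

**Contributions.** Theorem 1 gives matching upper and lower bounds on the derivatives of every order, at every depth. In particular, $\log C_s\le s\log s+\mathcal O(s)$ (Corollary 2).

The lower bound shows that these derivatives really can be exponential in $Ls$, so a better estimate of $C_s$ cannot resolve (ii). Theorem 3 removes this factor. For a class with $p$ parameters and a loss in $[0,1]$, with probability at least $1-\delta$,
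$$\operatorname{Gap}_t\le3\sqrt{\Big(1+\frac{\lambda+1}{\log(1/\kappa)}\Big)\frac{2p\lambda+\log(4/\delta)}N}.\tag{PathGen}$$
Here $\lambda$ is the *logarithm* of a bound on first derivatives.

Our main result, Theorem 4, shows that (PathGen) is optimal up to an absolute constant, jointly in $N$, $\delta$, $\kappa$, depth and width. The reason is that a stack of layer norms can undo the contraction of the process for about $\lambda/\log(1/\kappa)$ steps. During that time the network sees essentially the same example repeatedly. Theorem 5 shows that every learning algorithm pays for this.

### 1.1 Related Work

**Statistical Guarantees for Non-I.i.d. Data.** The closest work is [14], which builds on the empirical-measure estimates of Kloeckner [11] and Riekert [18]. Sandrić [20] later treated contracting iterated random functions, with a deviation term proportional to the Lipschitz constant of the class. Kengne and Wade [9] also work through the Lipschitz constant of the network. That constant can be exponential in the depth.

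Our upper bound combines standard tools: chaining, and blocking as in Yu [23] and Paulin [17]. Trading regularity against the contraction rate is an idea already present in [11]. We know of no earlier lower bound in which the effective mixing time grows with the depth.

**Statistical Guarantees for I.i.d. Data.** Norm-based and rank-based bounds for transformers appear in [5, 13, 19]. They can beat parameter counting for structured weights, but they assume independence. Yang, Srebro and Li [22] nearly determine the VC dimension of hard-attention transformers.

The capacity $W^2L^2\log W$ is familiar from ReLU networks [1, 16], and we do not claim that order as new. Our construction borrows bit extraction from [1, 2], and the emulation of arithmetic by smooth activations from [12]. What we need in addition is that one network shatters the points at exponentially many scales at once.

**Derivative Estimates.** First derivatives of attention are studied in [3, 6, 10]. Holomorphic extension was used for feedforward networks by Longo et al. [15], and we follow that approach. See [4] for derivative bounds on random $\tanh$ networks.

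## 2 Background and Preliminaries

For $u\in\mathbb C^F$, write $|u|=(F^{-1}\sum_i|u_i|^2)^{1/2}$ and $\bar u=F^{-1}\sum_iu_i$. For a sequence of tokens, $\|x\|=\max_m|x_m|$. Euclidean and entrywise maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\operatorname{osc}f=\sup f-\inf f$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 2.1 Admissible Data-Generating Processes

A Markov chain $(X_n)_{n\ge0}$ with kernel $P$ on a compact set $\mathcal X\subset\mathbb R^{M\times d}$ is **$\kappa$-admissible**, for $\kappa\in(0,1)$, if
$$\mathcal W_1(P^k(x,\cdot),P^k(x',\cdot))\le\kappa^k\|x-x'\|_2\qquad(x,x'\in\mathcal X,\ k\ge1).$$
These are the boundedness and exponential ergodicity assumptions of [14]; see also [8]. The initial law is arbitrary. Banach's fixed point theorem gives a unique stationary law.

### 2.2 The Transformer Model

We use the model of [14]. A layer norm is $\mathcal{LN}_i=\gamma_i\,n_{w_i}+\beta_i$, where $\gamma_i$ is a scalar, $\beta_i$ is a vector, $w_i\in[0,1]$, and
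$$n_w(u)=\frac v{\sqrt{1+w|v|^2}},\qquad v=u-w\bar u\mathbf 1.$$
It is **standard** if $w_i=1$, the default in [14]. A block maps $(x_m)_{m\le M}$ to $(x''_m)_{m\le M}$ by
$$x'_m=\mathcal{LN}_1\Big(x_m+\sum_{h\le H}\sum_{j\le M}p^h_{mj}O_hV_hx_j\Big),\qquad x''_m=\mathcal{LN}_2\big(B_1x'_m+B_2\sigma(Ax'_m+a)\big),$$
where $p^h_{m\cdot}=\operatorname{softmax}\big((\langle Q_hx_m,K_hx_j\rangle/\sqrt{d_K})_j\big)$. The activation $\sigma$ is softplus, GeLU, Swish or $\tanh$. A transformer consists of $L$ blocks followed by an affine readout into $\mathbb R^D$.

### 2.3 Setting

Let $\mathcal{TC}$ be a class of transformers of one architecture, with $p\ge1$ parameters. Let $U\ge2$ bound the parameters in absolute value, the number of heads, all token, key, value and hidden dimensions, and $\|x\|_2$ on $\mathcal X$. Put
$$\Gamma=MU^{75L}\ \text{ if all layer norms are standard},\qquad \Gamma=MU^{75L^2}\ \text{ otherwise}.$$
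Of the loss and target we assume only
$$|\ell(y,z)-\ell(y',z')|\le L_\ell(\|y-y'\|_\infty+\|z-z'\|_\infty),\qquad \|f^\star(x)-f^\star(x')\|_\infty\le L_f\|x-x'\|_2.$$
This is weaker than the smoothness assumed in [14]. Let $b>0$ bound the oscillation on $\mathcal X$ of every $\ell(\mathcal T,f^\star)$. For a bounded loss, or for standard layer norms, $b$ can be chosen independently of the depth. Finally, set
$$\lambda=\log\big(21+2UL_\ell(\Gamma+L_f)/b\big)\ge3,\qquad \tau=1+\frac{\lambda+1}{\log(1/\kappa)}.$$

## 3 Main Results

### 3.1 Analytic Results: Matching Bounds on All Derivatives

The sharp statement uses operator norms. Token spaces carry $|\cdot|$, sequences carry $\|\cdot\|$, and hidden perceptron layers and $\mathbb R^D$ carry $\|\cdot\|_\infty$. Given $\mathsf k,\mathsf v,\mathsf m,\mathsf a\ge1$ and $\gamma\ge2$, we require in every block
$$\begin{gathered}|\langle Q_hu,K_hu'\rangle|\le\mathsf k\sqrt{d_K}\,|u||u'|,\qquad \sum_h\|O_hV_h\|\le\mathsf v,\\ \|B_1\|,\ \|A\|,\ \|A\|\|B_2\|\le\mathsf m,\qquad|\gamma_i|,|\beta_i|\le\gamma.\end{gathered}\tag{1}$$
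We also require the linear part of the readout to have norm at most $\mathsf a$.

**Theorem 1 (Sharp Derivative Growth).** *Fix an architecture with standard layer norms, and put $\Lambda=\mathsf k\mathsf v\mathsf m\gamma^4$. Let $S_s$ be the supremum of $\|D^s\mathcal T(x)[h_1,\dots,h_s]\|_\infty$ over these transformers, over $\|x\|\le2\gamma$ and over $\|h_i\|\le1$. For all $s,L\ge1$,*
$$\mathsf a\gamma\left(\frac{s\,(\Lambda/44)^L}{\gamma}\right)^s\le S_s\le\mathsf a\gamma\left(\frac{s\,(3840\Lambda)^L}{\gamma}\right)^s.$$
*The upper bound holds for every architecture. The lower bound holds whenever $M$ and all token dimensions are at least $3$.*

In [14], the $C^s$-norm is the largest partial derivative of order $1,\dots,s-1$, plus the largest Lipschitz constant of a partial derivative of order $s-1$.

**Corollary 2.** *In the setting of Section 2.3, assume as in [14] that $\|f^\star\|_{C^s}\le C_fs^{r_f}$ and $\|\ell\|_{C^s}\le C_\ell s^{r_\ell}$ globally, for all $s$. Put $e_r=\sum_{j\ge1}j^r/j!$. Then, on the ball $\|x\|_2\le U$,*
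$$C_s\le2(c_0\Gamma s)^s,\qquad c_0=2DMd\,(1+C_fe_{r_f})(1+C_\ell e_{r_\ell}).$$

### 3.2 Statistical Results: The Optimal Rate of Future Generalization

**Theorem 3 (Pathwise Generalization).** *In the setting of Section 2.3, let the chain be $\kappa$-admissible, $N\ge1$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $N\le t\le\infty$.*

*(a) The gap satisfies*
$$\operatorname{Gap}_t\le3b\sqrt{\frac{\tau\,(2p\lambda+\log(4/\delta))}N}.$$

*(b) Suppose $0\le\ell\le b$. Put $\lambda_N=\lambda+\log N$ and $\tau_N=1+\lambda_N/\log(1/\kappa)$. Then every $\mathcal T\in\mathcal{TC}$ satisfies*
$$\mathcal R_t(\mathcal T)\le2\mathcal R^{(N)}(\mathcal T)+\frac{4b\,\tau_N(p\lambda_N+\log(1/\delta))}N.$$

For the lower bounds, fix any architecture of depth $L$ with standard layer norms, $D=1$, all token and hidden dimensions equal to $W$, and $M,Hd_K,Hd_V\le W$. Fix $1\le B\le W$. Let $\mathcal{TC}(L,W)$ consist of all such transformers with parameters in $[-B,B]$. Write
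$$V_*=W^2L^2\log W,\qquad\tau_*=1+\frac{L\log W}{\log(1/\kappa)},\qquad J=\lfloor L/140\rfloor.$$

**Theorem 4 (The Exact Order of the Gap).** *There are absolute constants $c,C,W_0>0$ with the following property. Let $W\ge W_0$, $L\ge140$, $N\ge1$, $\kappa\in(0,1)$ and $0<\delta\le10^{-4}$. Take the class $\mathcal{TC}(L,W)$, the loss $\ell(y,z)=(1-\cos(y-z))/2$ and the target $f^\star\equiv-1$. Put*
$$\operatorname{rate}=\min\left\{1,\sqrt{\tau_*\,(V_*+\log(1/\delta))/N}\right\}.$$
*Then, for each $N\le t\le\infty$:*

*(a) Every $\kappa$-admissible chain in the Euclidean unit ball has $\mathbb P(\operatorname{Gap}_t>C\operatorname{rate})\le\delta$.*

*(b) Some such chain has $\mathbb P(\operatorname{Gap}_t\ge c\operatorname{rate})>\delta$.*

This loss and target satisfy the smoothness assumptions of [14]. The next result shows that the factor $\tau_*$ is not an artifact of uniform convergence.

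**Theorem 5 (Optimality Among All Learners).** *Let $W\ge W_0$, $L\ge140$, $\kappa\in(0,1)$, $1\le N\le W^J$ and $\ell(y,z)=\min\{1,|y-z|\}$. Let $\mathfrak P$ be the set of pairs of a $\kappa$-admissible chain in the unit ball and a $W^{80L}$-Lipschitz target, such that some $\mathcal T\in\mathcal{TC}(L,W)$ has $|\mathcal T(X_n)-f^\star(X_n)|\le W^{-J}$ almost surely for all $n$. Then*
$$\inf_{\hat f}\ \sup_{\mathfrak P}\ \mathbb E\,\mathcal R_\infty(\hat f)\asymp\min\{1,\tau_*V_*/N\}.$$
*The infimum runs over all estimators based on $(X_n,f^\star(X_n))_{n=1}^N$. Empirical risk minimization over $\mathcal{TC}(L,W)$ attains this order.*

## 4 Discussion: Implications of Architecture Choices

**I) Depth.** For fixed $\kappa$, a gap of $\varepsilon$ takes order $W^2L^3\log^2W/\varepsilon^2$ samples in the worst case. Independent data are admissible for every $\kappa$, so they need only order $W^2L^2\log W/\varepsilon^2$. The effective mixing time therefore depends on the model as well as on the process.

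**II) Activation Function.** All four activations have the same optimal rate. The differences between their high derivatives, which affect the bound in [14], do not change the order of the worst-case gap.

**III) Dimensions.** Widths, heads and context length affect the derivatives only through the norm bounds. The layer-norm bound $\gamma$ enters to the fourth power per block.

**IV) Scope.** The statistical lower bounds concern deep, wide networks with standard layer norms and input dimension $W$. We have not optimized $W_0$ or the threshold $140$. For tunable $w_i$ we prove only the upper bounds. When $M>1$, the hard chain is a chain on token matrices rather than a sliding window; for $M=1$ there is no distinction. We do not treat separately the log-Sobolev hypothesis that [14] uses as a route to contraction.

## Appendix A. Proofs of Theorem 1 and Corollary 2

### A.1 Step 0 – Composite Functions

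Let $G\ge1$. Call $f$ **$G$-tame** at a real point $x$ if it extends holomorphically to $\|z-x\|<1/G$ and satisfies $\|f(z)-f(x)\|\le G\|z-x\|$ there. Tameness constants multiply under composition.

If $\|h_i\|\le1$, the map $\zeta\mapsto f(x+\sum_{i\le s}\zeta_ih_i)-f(x)$ is bounded by $1$ on the polydisc of radius $1/(sG)$. Cauchy's formula gives
$$\|D^sf(x)[h_1,\dots,h_s]\|\le(sG)^s.\tag{2}$$

### A.2 Step 1 – The Building Blocks

**Lemma 6.** *Assume (1), and let $R\ge1$. Attention with its skip connection is $15\mathsf{kv}R^2$-tame wherever $\|x\|\le R$. Every $n_w$ is $4$-tame everywhere, and the perceptron is $4\mathsf m$-tame everywhere.*

*Proof.* Complexification preserves all the norms in (1), except that $\|B_2\|$ may grow by a factor $\sqrt2$.

*Attention.* Let $\rho=\|z-x\|<1/(15\mathsf{kv}R^2)$. Each score changes by at most $\mathsf k(2R\rho+\rho^2)\le\epsilon:=3\mathsf kR\rho\le1/5$. The new weights are $p_j'=p_je^{\delta_j}/\sum_ip_ie^{\delta_i}$ with $|\delta_j|\le\epsilon$. The denominator has modulus at least $2-e^\epsilon>0$, and
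$$\sum_j|p'_j-p_j|\le\frac{2(e^\epsilon-1)}{2-e^\epsilon}\le4\epsilon.$$
Hence $|\sum_jp'_jz_j-\sum_jp_jx_j|\le2\rho+4\epsilon R$. The total constant is at most $1+\mathsf v(2+12\mathsf kR^2)\le15\mathsf{kv}R^2$.

*Layer norm.* The map $u\mapsto v$ has norm at most $1$. Extend $|v|^2$ as the polynomial $F^{-1}\sum v_i^2$. Perturb a real $v$ by $\zeta$ with $|\zeta|<1/4$. Then $D_0=1+w|v|^2$ becomes $D_0(1+\eta)$, where $|\eta|\le w(2|v||\zeta|+|\zeta|^2)/D_0$. Since $2w|v|\le D_0$,
$$|\eta|\le\tfrac54|\zeta|<\tfrac5{16},\qquad|v||\eta|\le\tfrac{17}8|\zeta|.$$
On this disc, $|(1+\eta)^{-1/2}|\le5/4$ and $|(1+\eta)^{-1/2}-1|\le|\eta|$. So $n_w$ changes by at most $(5/4+17/8)|\zeta|\le4|\zeta|$.

*Perceptron.* Each activation is holomorphic with $|\sigma'|\le2$ on the strip $z=x+iy$, $|y|\le1/2$:

- For $\tanh$, use $|\cosh z|^2=\sinh^2x+\cos^2y$.
- For softplus, use $|1+e^{-z}|\ge1$.
- For Swish, $\sigma'=(1+e^{-z})^{-1}+z/(4\cosh^2(z/2))$, and both terms have modulus at most $1$.
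- For GeLU, $\sigma'=\Phi+z\varphi$, and $|\varphi(z)|\le e^{1/8}\varphi(x)$ gives $|\sigma'|\le1.23+0.51$.

A perturbation smaller than $1/(4\mathsf m)$ keeps all preactivations in the strip. The constant is at most $\mathsf m+2\sqrt2\,\mathsf m\le4\mathsf m$. ∎

A block is therefore $960\,\mathsf{kvm}\gamma^2R^2$-tame. With standard layer norms, $R=2\gamma$ is valid in every block. The network up to its last $n_1$ is then $(3840\Lambda)^L/\gamma$-tame. The remaining affine map has linear part of norm at most $\mathsf a\gamma$. Now (2) gives the upper bound of Theorem 1.

### A.3 Step 2 – The Lower Bound

Let $(\cdot,\cdot)$ be the inner product of $|\cdot|$. In each token space choose orthonormal vectors $\mathbf e,\mathbf f$ of mean zero. Since $M\ge3$, there are $\epsilon_j\in\{0,\pm1\}$ with $\epsilon_1=0$, $\sum_j\epsilon_j=0$ and $\sum_j\epsilon_j^2\ge M/2$. Consider the inputs
$$x_1=y\mathbf f,\qquad x_j=\epsilon_jR\,\mathbf e\quad(j\ge2),$$
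starting with $R=\gamma$.

Use one active head, with score $\mathsf k(x_m,\mathbf f)(x_j,\mathbf e)$ and $OVu=\mathsf v(u,\mathbf e)\mathbf f$. Take $\gamma_i=\gamma$, $\beta_i=0$, $A=0$, $B_2=0$ and $B_1=\mathsf m(\mathbf e\otimes\mathbf e+\mathbf f\otimes\mathbf f)$.

Attention with its skip connection leaves the tokens $j\ge2$ unchanged. It sends
$$y\mapsto y+\mathsf vR\,\frac{\sum_j\epsilon_j\exp(\mathsf kR\epsilon_jy)}{\sum_j\exp(\mathsf kR\epsilon_jy)}.$$
This map fixes $0$ and has slope at least $\mathsf{kv}R^2/2$ there. A layer norm sends an amplitude $R\ge1$ to $\gamma R/\sqrt{1+R^2}\ge\gamma/\sqrt2\ge1$. Thus every block preserves the form of the input, keeps $R\ge\gamma/\sqrt2$ independent of $y$, and has slope at least $\Lambda/4$ at $y=0$.

In the last block, take instead $\beta_1=\mathbf e/\mathsf m$ and $B_1=\mathsf m(\mathbf e\otimes\mathbf e+t\,\mathbf f\otimes\mathbf f)$ with $t\in[-1,1]$. The first token enters the last layer norm as $\mathbf e+tg(y)\mathbf f$. Here $g$ does not depend on $t$, $g(0)=0$ and $g'(0)\ge(\Lambda/4)^L/\gamma$. Read out the inner product of the first token with $\mathsf a(\mathbf e+\mathbf f)/\sqrt2$. The output is
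$$\mathsf a\gamma\,\chi(tg(y)),\qquad\chi(u)=\tfrac12(1+u)(1+u^2/2)^{-1/2}.$$
With $j=\lfloor s/2\rfloor$, we have $|\chi^{(s)}(0)|/s!=\frac12\binom{2j}j8^{-j}\ge2^{-s-1}$.

The $s$-th derivative of $\chi(tg(y))$ at $y=0$ is a polynomial of degree $s$ in $t$, with leading coefficient $\chi^{(s)}(0)g'(0)^s$. By Chebyshev's theorem, a monic polynomial of degree $s$ reaches modulus $2^{1-s}$ on $[-1,1]$. Hence $S_s\ge\mathsf a\gamma\,s!\,(g'(0)/4)^s$. The inequalities $s!\ge(s/e)^s$ and $16e<44$ complete the proof of Theorem 1. ∎

### A.4 Step 3 – Entrywise Bounds

**Lemma 7.** *In the setting of Section 2.3, a transformer is $\Gamma$-Lipschitz for $\|\cdot\|_\infty$, jointly in its parameters and in inputs with $\|x\|_\infty\le U$.*

*Proof.* Let the input of a block have entries at most $R\ge1$. Move the input and the parameters at entrywise speed at most $1$. Say that a signal has *grade* $S\ge1$ if its entries are at most $S$ and their speeds are at most $S^3$.

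Queries, keys and values have size at most $U^2R$ and speed at most $2U^2R$. Scores have speed at most $4U^5R^2$, so attention weights have $\ell^1$-speed at most $8U^5R^2$. Each head has speed at most $9U^7R^3$. The input of $\mathcal{LN}_1$ therefore has grade $U^6R$.

The map $v\mapsto v/\sqrt{1+w|v|^2}$ is $1$-Lipschitz for $|\cdot|$. On a signal of grade $S$, the output of $n_w$ thus has size at most $2S$ and speed at most $\sqrt U(S^3+S)+S^3$, including the motion of $w$. So a layer norm multiplies the grade by at most $U^3$.

An affine map multiplies the grade by at most $U^3$, and $\sigma$ by at most $U^2$. The perceptron thus multiplies it by at most $U^9$. Altogether, the block output has grade $U^{21}R$, and the block is jointly $U^{63}R^3$-Lipschitz.

With standard layer norms, $R=U^3$ is valid in every block, and the product of the constants is $U^{72L}$. In general, $R=U^{21l-20}$ is valid in block $l$, and the product is at most $U^{66L^2}$. The readout contributes a factor of at most $MU^3$. ∎

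*Proof of Corollary 2.* Condition (1) holds with $\mathsf k=\mathsf v=U^5$, $\mathsf m=U^4$ and $\gamma=U$. Each block is $U^{26}R^2$-tame, with $R$ as in Lemma 7, and the readout is $MU^2$-tame. So $\mathcal T$ is $\Gamma$-tame.

Suppose the partial derivatives of $g$ of each order $j\ge1$ are bounded by $Cj^r$. Then $g$ equals its Taylor series, and $|g(x+\zeta)-g(x)|\le Ce_r\|\zeta\|_1$ for complex $\|\zeta\|_1\le1$. Thus $f^\star$ is $Md(1+C_fe_{r_f})$-tame and $\ell$ is $2D(1+C_\ell e_{r_\ell})$-tame. The composite is $c_0\Gamma$-tame. Apply (2), noting that $\|h\|\le\|h\|_2$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Step 1 – Concentration of Measure

**Lemma 8.** *Let $\operatorname{osc}f\le\epsilon$ and $2U\operatorname{Lip}(f)\le\epsilon e^\eta$, with $\eta\ge0$. Put $m=\lceil(\eta+1)/\log(1/\kappa)\rceil$ and $S=\sum_{n=1}^Nf(X_n)$. Then, for $u>0$,*
$$\sum_{k\ge1}\operatorname{osc}P^kf\le m\epsilon,\qquad\mathbb P\big(|S-\mathbb ES|>2\epsilon\sqrt{Nmu}\big)\le2e^{-u}.$$

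*Proof.* Admissibility gives $\operatorname{osc}P^kf\le\epsilon\min\{1,e^\eta\kappa^k\}$. Comparing the sum with an integral proves the first claim.

Reveal $X_1,\dots,X_N$ in blocks of length $m$. Given the first $i$ blocks, the conditional mean of $S$ has three parts: the sum over earlier blocks, the sum over block $i$, and $\sum_{k=1}^{N-im}P^kf(X_{im})$, which is absent for the last block. The last two parts together lie in a deterministic interval of length $c_i\le2m\epsilon$.

The martingale form of Hoeffding's inequality [7] gives $\mathbb P(|S-\mathbb ES|>r)\le2\exp(-2r^2/\sum c_i^2)$. If $m\le N$, there are at most $2N/m$ blocks, so $\sum c_i^2\le8Nm\epsilon^2$. If $m>N$, there is one block, with $c_1\le N\epsilon$, and the same bound holds. ∎

### B.2 Step 2 – Chaining

Let $\mathcal G=\{\ell(\mathcal T,f^\star)/b:\mathcal T\in\mathcal{TC}\}$. By Lemma 7, every $g\in\mathcal G$ has $\operatorname{osc}g\le1$ and $2U\operatorname{Lip}(g)\le e^\lambda$. Partition the parameter box into cubes of side $\epsilon b/(L_\ell\Gamma)$. This shows that, for $\epsilon\le1$, $\mathcal G$ contains a uniform $\epsilon$-net of size at most $(e^\lambda/\epsilon)^p$.

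For $j\ge1$, let $\mathcal G_j$ be such a net with $\epsilon=e^{-j\lambda}$. Link each element of $\mathcal G_{j+1}$ to a nearest element of $\mathcal G_j$. Put $u_0=2p\lambda+\log(4/\delta)$, and apply Lemma 8 twice:

- to the elements of $\mathcal G_1$, with $\epsilon=1$, $\eta=\lambda$, $m\le\tau$ and $u=u_0$;
- to the differences along links at level $j$, with $\epsilon=2e^{-j\lambda}$, $\eta=(j+1)\lambda$, $m\le(j+1)\tau$ and $u=(j+1)u_0$.

The total failure probability is at most $\sum_{j\ge0}2e^{(j+2)p\lambda-(j+1)u_0}\le\sum_{j\ge0}2(\delta/4)^{j+1}\le\delta$. Outside this event, by density, the empirical mean of every $g\in\mathcal G$ differs from its expectation by at most
$$2\Big(1+2\sum_{j\ge1}(j+1)e^{-3j}\Big)\sqrt{\tau u_0/N}\le2.5\sqrt{\tau u_0/N}.$$

For $n\le t$, both $\mathbb Eg(X_n)$ and $\mathbb Eg(X_t)$ are averages of $P^ng$. The remaining bias is therefore at most $\min\{1,\tau/N\}\le\frac12\sqrt{\tau u_0/N}$. This proves (a).

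### B.3 Step 3 – The Fast Rate

Now $0\le g\le1$. Put $m=\lceil\lambda_N/\log(1/\kappa)\rceil\le\tau_N$ and $u=p\lambda_N+\log(1/\delta)\ge3$. If $N<10m$, then $4mu/N>1$ and the claim is trivial. Assume $N\ge10m$.

Let $\rho=\inf P^mg$. Since $\operatorname{osc}P^mg\le1/N$, we have $\mathbb Eg(X_t)\le\rho+1/N$. Also $P^m(e^{-g})\le\exp(-(1-1/e)\rho)$.

Put $k=\lfloor N/m\rfloor-1\ge0.8N/m$. Jensen's inequality and successive conditioning give
$$\mathbb E\exp\Big(-\frac1m\sum_{n=1}^Ng(X_n)\Big)\le\frac1m\sum_{r=0}^{m-1}\mathbb E\exp\Big(-\sum_{i=1}^kg(X_{r+im})\Big)\le e^{-N\rho/(2m)}.$$
So $\rho\le\frac2N\sum_ng(X_n)+2mu/N$, except with probability $e^{-u}$. Take a union bound over a $1/N$-net, which has at most $e^{p\lambda_N}$ elements. Passing from the net to $\mathcal G$ costs $3/N$. Since $4\le2mu$, (b) follows. ∎

## Appendix C. Shattering at All Scales

In this appendix $W$ exceeds an absolute constant. The constants $C$, and those in $\mathcal O(\cdot)$, do not depend on $W$ or $J$.

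**Proposition 9.** *There are an even number $V\gtrsim V_*$ and Euclidean unit vectors $x_1,\dots,x_V\in\mathbb R^{M\times W}$ with the following property. For each $\omega\in\{\pm1\}^V$, some $\mathcal T_\omega\in\mathcal{TC}(L,W)$ satisfies $\mathcal T_\omega(0)=0$ and*
$$|\mathcal T_\omega(rx_v)-\omega_v|\le W^{-J}\qquad\text{for all }v\le V\text{ and }r\in[W^{-J},1].$$

The network first removes the scale $r$. It then retrieves a stored real number, decodes one of its bits, and amplifies that bit. We set $O_h=0$ and use only the first token. All parameters will lie in $[-1,1]$.

### C.1 Step 0 – Registers

For $n\le W/2$, put $\bar n=\lfloor W/(2n)\rfloor$. Let $\iota_n:\mathbb R^n\to\mathbb R^W$ list $\bar n$ copies of $(z,-z)/\sqrt{2\bar n}$, padded with zeros. This is a Euclidean isometry whose range has mean zero. In these coordinates, $n_1$ acts as the $1$-Lipschitz map $\nu(z)=z/\sqrt{1+\|z\|_2^2/W}$. For $D_0>0$,
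$$\nu\big(z/\sqrt{D_0}\big)=z\big/\sqrt{D_0+\|z\|_2^2/W}.\tag{3}$$

A **layer** is a map $F(z)=E_0z+E_1\sigma(E_2z+a_0)$ from $\mathbb R^n$ to $\mathbb R^{n'}$, with at most $W$ neurons. We require $\|a_0\|_\infty\le W/4$, and the entries of each $E_i$ to be at most $\min\{\bar n,\bar n'\}^{1/2}$ in modulus.

For every layer, one block computes $\nu\circ F\circ\nu$. Indeed, take $\gamma_i=1$, $\beta_1=\mathbf 1$, $\beta_2=0$, $a=0$ and
$$B_1=\iota_{n'}E_0\iota_n^\top,\qquad B_2=\iota_{n'}E_1,\qquad A=E_2\iota_n^\top+a_0\mathbf 1^\top/W.$$
These matrices have entries in $[-1,1]$. In particular, a layer may always use weights of size $1$. If $n,n'\le W^{1/4}$, it may use weights of size $W^{1/3}$.

### C.2 Step 1 – Undoing the Contraction

Suppose $F=E$ is linear and $E^\top E=gI$ with $g\ge3$. By (3), $K$ such blocks send $ru$, where $\|u\|_2=1$ and $r>0$, to
$$\frac{E^Ku}{\sqrt S}\Big(1+\frac1{Sr^2}\Big)^{-1/2},\qquad S=\frac{1+g}W\sum_{j=0}^{K-1}g^j\in\Big[\frac{g^K}W,\frac{2g^K}W\Big].\tag{4}$$
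As $u$ varies, $E^Ku/\sqrt S$ covers a sphere of radius $\varrho\in[\sqrt{W/2},\sqrt W]$. The last factor in (4) is within $Wg^{-K}r^{-2}$ of $1$.

Take for $E$ a Hadamard matrix whose order $g$ is the power of two in $(W/4,W/2]$. Add one block that projects onto the first $n'<W/4$ coordinates. On the sphere, this block acts by
$$(z',z'')\mapsto z'\big/\sqrt{1+(\varrho^2+\|z'\|_2^2)/W}.$$
Its image contains the ball of radius $\sqrt W/3$. Call these $K+1$ blocks $\mathcal N$.

Now let $K\ge101J$, and use $g\ge\sqrt W$. For every $z\in\mathbb R^{n'}$ with $\|z\|_2\le\sqrt W/3$, we obtain a unit vector $u(z)$ such that
$$\|\mathcal N(r\,u(z))-z\|_2\le W^{3/2-K/2+2J}\le W^{-47J}\qquad(W^{-J}\le r\le1).\tag{5}$$

### C.3 Step 2 – An Oscillator

Let $Q$ be the largest power of two with $Q^{12}\le W$, and put $q=Q^3\le W^{1/4}$.

If $\sigma=\tanh$, let $\psi=\sigma$. Otherwise let $\psi(u)=\sigma(u+1)-\sigma(u-1)-1$. In the latter cases $\sigma(u)-\sigma(-u)=u$ and $\sigma'(1)>1/2$. So in all cases $\psi$ is odd, $\psi'(0)>0$, and
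$$|\psi(u)-\operatorname{sign}u|+|\psi'(u)|+|\psi''(u)|\le Ce^{-|u|/2}.$$
Also, $\psi$ is a combination of at most three neurons. For a large absolute constant $\vartheta$, put
$$\Psi(v)=3\sum_{j=-q}^q(-1)^j\psi(\vartheta(v-j)),\qquad h(y)=\nu\big(\Psi(q\,\nu(y))\big).$$
Then $\Psi(0)=0$ and $|\Psi'|,|\Psi''|\le C$. Moreover $\Psi'(0)=3\vartheta(\psi'(0)+\mathcal O(e^{-\vartheta/2}))\ge2$. Since $q$ is even, $(-1)^j\Psi(j+\frac12)=3+\mathcal O(e^{-\vartheta/4})\ge2$ for $-q\le j<q$. It follows that
$$h(0)=0,\qquad\mu:=h'(0)\ge2q,\qquad|h'|\le Cq,\qquad|h''|\le Cq^2.$$

For a digit $\alpha\in\{0,\dots,Q-1\}$, let $I_\alpha\subset[-1,1]$ be the closed interval of length $1/q$ centred at $\alpha/Q$. On $[-1,1]$ we have $\Psi(q\nu(y))=\Psi(qy)+\mathcal O(q/W)$. So $h\le-1$ at the left endpoint of $I_\alpha$ and $h\ge1$ at the right endpoint. Hence $h(I_\alpha)\supset[-1,1]$.

Also $h([0,q^{-k-1}])\supset[0,q^{-k}]$ for all $k\ge0$. For $k=0$ this follows from $h(1/(2q))\ge1$, and for $k\ge1$ from Taylor's formula. Choose preimages successively. For every word $(\alpha_1,\dots,\alpha_J)$, this gives a **code** $y^0$ with
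$$y^0\in[0,q^{-9J}],\qquad h^{\circ(9J+k)}(y^0)\in I_{\alpha_k}\quad(1\le k\le J).\tag{6}$$

### C.4 Step 3 – Storing the Codes

Put $n=\lfloor W/10^5\rfloor$ and $\epsilon=q^{-4J}$. Index the points by
$$v=(m,i,j,k,s)\in[J]\times[n]^2\times[J]\times[\log_2Q].$$
There are $J^2n^2\log_2Q\gtrsim V_*$ indices. Define $\xi^s\in\{\pm1\}^Q$ by letting $\xi^s_\alpha$ be the $s$-th binary digit of $\alpha$, written as a sign. Given $\omega$, assign to each address $(m,i,j)$ the word with $\xi^s_{\alpha_k}=\omega_v$ for all $k,s$. Let $y^0(m,i,j)$ be its code.

Put $S_l=W^{-1}(1+2\sum_{l'=1}^l10^{4l'})$, so that $10^4\le S_{l+1}/S_l\le3\cdot10^4$. Use registers $(t,a,b,y,\xi)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R^Q$. With $\mathbf e_i$ the standard basis vectors, the points are
$$z_v=\big(S_m^{-1/2},\ \epsilon\mu^{k-J}\mathbf e_i,\ \epsilon\mathbf e_j,\ 0,\ \epsilon^4\xi^s\big).$$
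They do not depend on $\omega$, and $\|z_v\|_2\le\sqrt W/3$.

For $|u|,|u'|\le1$, let
$$\Delta(u,u')=\sigma(1+u+u')-\sigma(1+u)-\sigma(1+u')+\sigma(1)=uu'\big(\sigma''(1)+\mathcal O(|u|+|u'|)\big).$$
All four activations have $\sigma''(1)\ne0$. For $l=0,\dots,J$, apply the blocks with layers
$$F_l(t,a,b,y,\xi)=\Big(100t,\ a,\ b,\ y+\sum_{i'}\Delta\big(a_{i'},(\Theta_lb)_{i'}\big),\ \xi\Big).$$
Here $\Theta_0=0$, and $\Theta_1,\dots,\Theta_J\in[-1,1]^{n\times n}$ are to be chosen. The weight $100$ is allowed by our choice of $n$. One further block keeps only $(y,\xi)$.

Start from $z_v=(t,a,b,0,\xi)$. By (3), the argument of $F_l$ has the form $(100^lt,a,b,Y_l,\xi)/\sqrt{D_l}$, with $D_l\ge1$ and $Y_0=0$. Only the summand $i'=i$ can be nonzero, so
$$Y_{l+1}=Y_l+\sigma''(1)\,\epsilon^2\mu^{k-J}\,\Theta_l[i,j]\,D_l^{-1/2}+\mathcal O(\epsilon^3).$$
Hence $|Y_l|\le CJ\epsilon^2\le\epsilon$, and (3) gives $D_l=1+S_l/S_m+\mathcal O(J\epsilon^2)$. After the further block, the common denominator is $(1+S_{J+1}/S_m+\mathcal O(J\epsilon^2))^{1/2}$. The output is therefore $(y,\eta\xi^s)$, where $C^{-J}\epsilon^4\le\eta\le\epsilon^4$ and
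$$y=\epsilon^2\mu^{k-J}\sum_{l=1}^JG_{ml}\Theta_l[i,j]+\mathcal O(J\epsilon^3),\qquad G_{ml}=\frac{\sigma''(1)}{\sqrt{(1+S_{J+1}/S_m)(1+S_l/S_m)}}.$$

We claim that $G$ is invertible. Write
$$(1+S_l/S_m)^{-1/2}=\Big(\frac{S_m}{4S_l}\Big)^{1/4}\tilde G_{ml},\qquad\tilde G_{ml}=\frac{(4S_mS_l)^{1/4}}{(S_m+S_l)^{1/2}}.$$
The matrix $\tilde G$ has unit diagonal, and $\tilde G_{ml}\le\sqrt2\cdot10^{-|m-l|}$. Its off-diagonal row sums are below $1/2$, so $\|\tilde G^{-1}\|_{\infty\to\infty}\le2$. Restoring the row and column scalings gives $\|G^{-1}\|_{\infty\to\infty}\le C^J\le q^J$.

By (6), $0\le y^0/\epsilon^2\le q^{-J}$. So for each $(i,j)$, the system $\sum_lG_{ml}\Theta_l[i,j]=y^0(m,i,j)/\epsilon^2$, $m\in[J]$, has a solution in $[-1,1]^J$. With this choice,
$$y=\mu^{k-J}y^0(m,i,j)+\mathcal O(J\epsilon^3).\tag{7}$$

### C.5 Step 4 – Decoding

Apply $10J$ blocks with the layer $(y,\xi)\mapsto(\Psi(qy),\xi)$. Its weights are at most $Cq\le W^{1/3}$. Each block multiplies $\xi$ by a scalar in $[1/2,1]$, because $|\Psi|\le Cq$. It sends $y$ to $h(y)+\mathcal O(q\|\xi\|_2)=h(y)+\mathcal O(\epsilon^3)$.

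Compare this orbit with the sequence that starts at $\mu^{k-J}y^0$, is multiplied by $\mu$ for $J-k$ steps, and then follows $h$. That sequence ends at $h^{\circ(9J+k)}(y^0)\in I_{\alpha_k}$. Each of its first $J-k$ steps differs from a step of $h$ by at most $Cq^{2-18J}\le C\epsilon^3$. By (7), the final discrepancy is at most
$$CJ\epsilon^3(Cq)^{10J}\le(C'/q^2)^J\le1/(2q).$$
Thus $|y-\alpha_k/Q|\le Q^{-3}$. Now apply one block with the layer
$$(y,\xi)\mapsto\sum_{\alpha=0}^{Q-1}\big[\psi(Q^2y-Q\alpha+\xi_\alpha)-\psi(Q^2y-Q\alpha)\big].$$
The first $\nu$ in this block moves $y$ by $\mathcal O(1/W)$. It leaves $\xi=\eta'\xi^s$ with $C^{-J}\epsilon^4\le\eta'\le\epsilon^4$. By the mean value theorem and the decay of $\psi'$, the sum equals $\eta'(\psi'(0)\xi^s_{\alpha_k}+\mathcal O(1/Q))$.

Let $\mathcal C_\omega$ be the composition of the $11J+3\le14J$ blocks of Steps 3 and 4. We have shown that
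$$\omega_v\,\mathcal C_\omega(z_v)\ge C^{-J}q^{-16J}\ge2W^{-5J}.\tag{8}$$

### C.6 Step 5 – Completing the Proof of Proposition 9

Each of our blocks is $W^3$-Lipschitz in the Euclidean norm, since its matrices have entries in $[-1,1]$. So $\mathcal C_\omega$ is $W^{42J}$-Lipschitz. By (5) and (8),
$$\omega_v\,\mathcal C_\omega\big(\mathcal N(r\,u(z_v))\big)\ge W^{-5J}\qquad(W^{-J}\le r\le1).$$
Append $18J$ blocks with the layer $y\mapsto W^{1/3}y$. Let the readout divide the register by the corresponding radius $\varrho$ in (4). The result is within $W\cdot W^{-12J}\cdot W^{10J}\le W^{-J}$ of $\omega_v$.

Taking $K=L-29J-4\ge101J$ makes the depth exactly $L$. Every layer fixes $0$, so $\mathcal T_\omega(0)=0$. Let $x_v$ have the embedded vector $u(z_v)$ as its first token, and zeros elsewhere. Discard one point if their number is odd. ∎

## Appendix D. Proofs of Theorems 4 and 5

For $\mathcal{TC}(L,W)$ we may take $U=W$. Then $p\lesssim LW^2$ and $\lambda\lesssim L\log W$. Theorem 4(a) follows from Theorem 3(a) and $0\le\ell\le1$.

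In Theorem 5 we also have $\lambda_N\lesssim L\log W$, and an empirical risk minimizer has $\mathcal R^{(N)}\le W^{-J}\le1/N$. Integrating Theorem 3(b) over $\delta$ gives the upper bound. It remains to prove the lower bounds.

### D.1 Step 1 – The Hard Chain

Put
$$\kappa_0=\min\{\kappa,\tfrac12\},\quad\theta=\frac{1-\kappa}{1-\kappa_0},\quad m=1+\Big\lfloor\frac{J\log W}{2\log(1/\kappa_0)}\Big\rfloor,\quad\eta=\Big(\sum_{i=0}^{m-1}\kappa_0^{-i}\Big)^{-1}.$$
Then $m\le1+J\log W$ and $\eta\ge\kappa_0^{m-1}/2\ge W^{-J}$. Define
$$\phi(x)=\kappa_0(\|x\|_2-\eta)_+\,x/\|x\|_2,\qquad\phi(0)=0.$$
This is $\kappa_0$ times the residual of the projection onto a ball, so it is $\kappa_0$-Lipschitz. Starting on the unit sphere, its iterates have radii $1=r_0>\dots>r_{m-1}=\eta$, and then $0$.

Let $\tau_1=1+\lfloor m/(4\theta)\rfloor$. Since $\theta\log(1/\kappa_0)\le2\log(1/\kappa)$, we have $\tau_1\gtrsim\tau_*$.

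Fix an integer $1\le\tau_0\le\tau_1$ and $\rho\in(0,1]$, and start at $X_0=0$. At each step, toss independently a *refresh* coin of bias $1/\tau_0$ and a *shrink* coin of bias $\theta$.

- On a refresh, jump to a uniformly chosen point of Proposition 9 with probability $\rho$, and to $0$ otherwise.
- Without a refresh, apply $\phi$ if the shrink coin succeeds, and stay put otherwise.

Run two copies with the same randomness. Their expected distance shrinks by at least the factor $1-\theta+\theta\kappa_0=\kappa$ per step. So the chain is $\kappa$-admissible on the unit ball.

An *excursion* runs from one refresh until just before the next. Call a window of $2\tau_0-1$ steps *good* if:

- a refresh occurs in its first $\tau_0$ steps;
- no refresh occurs in its remaining steps;
- fewer than $m$ shrink coins succeed after its first step.

These events are independent. The third has probability at least $1/2$ by Markov's inequality, because $2(\tau_0-1)\theta\le m/2$. So a window is good with probability at least $(1-1/e)/(2e)>1/9$. In a good window, the last $\tau_0$ states belong to one excursion, which began in that window and has been shrunk fewer than $m$ times.

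### D.2 Step 2 – Proof of Theorem 4(b)

Take $\rho=1$ and $\tau_0=\min\{\tau_1,\lceil N/2\rceil\}$. Relabel the points in pairs $x_{v,\pm}$, with $v\le V'=V/2$. Excursion $i$ has a uniform index $v_i$ and a uniform sign $\epsilon_i$. Let $n_{ik}$ count the times $n\le N$ that it spends at radius $r_k$, and put $n_i=\sum_{k<m}n_{ik}$. These counts depend only on the coins.

There are $n_w\ge N/(4\tau_0)$ disjoint windows in $\{1,\dots,N\}$. The expected fraction of good windows is at least $1/9$. Put $E=\lceil n_w/18\rceil\ge N/(72\tau_0)$. With probability at least $1/18$, there are $E$ *long* excursions, meaning $n_i\ge\tau_0$. Condition on such coins, and select $E$ long excursions.

**Symmetrization.** Flipping all the signs gives a path with the same law. Let $\operatorname{Gap}'_t$ be its gap. For $\omega\in\{\pm1\}^{V'}$, let $g_\omega$ be the loss of the transformer that labels $x_{v,\pm}$ by $\pm\omega_v$. Then
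$$d_\omega(v,k):=g_\omega(r_kx_{v,+})-g_\omega(r_kx_{v,-})$$
is within $W^{-J}$ of $\omega_v\sin^21$, and $\sin^21>0.7$. By the triangle inequality,
$$N(\operatorname{Gap}_t+\operatorname{Gap}'_t)\ge Z:=\max_\omega\sum_{i,k}\epsilon_in_{ik}\,d_\omega(v_i,k).$$
Thus, unconditionally and for every $z$,
$$\mathbb P\big(\operatorname{Gap}_t\ge z/(2N)\big)\ge\tfrac12\mathbb P(Z\ge z).\tag{9}$$

A Rademacher sum $R$ of variance $\varsigma^2$ has $\mathbb ER^4\le3\varsigma^4$. Hölder's inequality gives $\mathbb E|R|\ge\varsigma/\sqrt3$. The Paley–Zygmund inequality and symmetry give $\mathbb P(R\ge\varsigma/2)\ge3/32$.

**The capacity term.** Let $E_v$ count the selected excursions with index $v$. With probability at least $1/2$, $\sum_vE_v^2\le2(E+E^2/V')$. Hölder's inequality gives $E^3\le(\sum_v\sqrt{E_v})^2\sum_vE_v^2$. So on this event,
$$\Sigma:=\sum_v\Big(\sum_{i:v_i=v}n_i^2\Big)^{1/2}\ge\frac{\tau_0}2\min\{E,\sqrt{EV'}\}.$$
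Condition also on such indices, and put
$$Y=\sum_v\Big|\sum_{i:v_i=v}\epsilon_in_i\Big|,\qquad Y'=\sum_{v,k}\Big|\sum_{i:v_i=v}\epsilon_in_{ik}\Big|.$$
Choosing $\omega_v$ as the sign of the $v$-th sum in $Y$ gives $Z\ge0.7Y-W^{-J}Y'$.

We have $\mathbb EY\ge\Sigma/\sqrt3$ and $\mathbb EY^2\le\Sigma^2$. By Paley–Zygmund, $\mathbb P(Y\ge\Sigma/4)\ge1/12$. Also $\mathbb EY'\le m\Sigma$, so $\mathbb P(Y'>24m\Sigma)\le1/24$. For large $W$ we have $24mW^{-J}\le0.075$. Hence $Z\ge\Sigma/10$ with conditional probability at least $1/24$. By (9), with probability at least $1/1728>\delta$,
$$\operatorname{Gap}_t\gtrsim\frac{\tau_0}N\min\{E,\sqrt{EV_*}\}.\tag{10}$$

**The confidence term.** Let $K=\min\{E,\lfloor\frac15\log(1/\delta)\rfloor\}\ge1$. Split all excursions into $K$ groups, each containing at least $E/(2K)$ long ones. Condition on arbitrary indices and take $\omega\equiv1$. The coefficient of $\epsilon_i$ is then at least $n_i/2$.

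Independently, each group contributes at least $\frac{\tau_0}4\sqrt{E/(2K)}$ with probability at least $3/32$. By (9), with probability at least $(3/32)^K/36\ge\sqrt\delta/36>\delta$,
$$\operatorname{Gap}_t\gtrsim\frac{\tau_0}N\min\{E,\sqrt{E\log(1/\delta)}\}.\tag{11}$$

Finally, $E\gtrsim N/\tau_0$ and $\tau_0\gtrsim\min\{\tau_*,N\}$. So the larger of the bounds (10) and (11) is $\gtrsim\operatorname{rate}$. ∎

### D.3 Step 3 – The Lower Bound in Theorem 5

Take $\tau_0=\tau_1$ and $\rho=\min\{1,\tau_1V/(2N)\}$. Draw $\omega\in\{\pm1\}^V$ uniformly, and let $f^\star$ be $2\mathcal T_\omega$ clipped to $[-1,1]$. Then $f^\star(0)=0$ and $f^\star(r_kx_v)=\omega_v$ for $k<m$. By Lemma 7 and Proposition 9, the chain and this target form a pair in $\mathfrak P$.

A given index $v$ is drawn by time $N$ with probability at most $N\rho/(\tau_1V)\le1/2$. If it is not drawn, then $\omega_v$ is independent of the data. In that case every estimator has expected loss at least $1/2$ at each point $r_kx_v$.

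Running the stationary chain through one window shows that the stationary law gives mass at least $\rho/9$ to the points $r_kx_v$. Averaged over $\omega$, the risk is therefore at least $\rho/36\gtrsim\min\{1,\tau_*V_*/N\}$. ∎
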